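# STABILITY OF THE TOPOLOGICAL MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

We study König's minimax theorem for continuous functions whose intersections of level sets become connected only after the level is shifted by at most $\varepsilon$. On a pair of Peano continua, the duality gap is bounded by a constant times $\varepsilon$ if and only if the graphs embedded in one of the two spaces have bounded tree-width. Otherwise, for instance on two squares, functions with values in $[0,1]$ can have gap $1$ for arbitrarily small $\varepsilon$. For $1$-Lipschitz functions on two squares, the largest gap has the exact order $\varepsilon\log\log(1/\varepsilon)$. On arbitrary metric continua the gap is $O(d\varepsilon)$, where $d$ bounds the VC-dimensions of the level sets in both variables, and this is optimal up to a factor $\log d$.

König [12] and Kindler [11] derived the minimax equality from the connectedness of intersections of level sets; the history is told in [22]. Oettli and Schläger [18] noticed that the underlying induction needs only a connected set between two level sets, and that the levels used in the two variables may differ (see also [6]). In their theorem these levels can be taken arbitrarily close together. Here we keep them a fixed distance apart and ask how large the duality gap can be. Connectedness then becomes a quantitative condition, and one that survives uniform perturbations of the function.

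For convexity, questions of this kind are classical. Approximately convex functions are close to convex ones, with a constant depending only on the dimension [9], [4], and duality gaps can be estimated by a lack of convexity [1]. For connectedness no such constant exists, already in the plane, and the dividing line is drawn by tree-width. Graph minors also govern Helly theorems for exactly connected intersections [8], [19], but there the plane is harmless. Helly theorems with a loss of level are treated in [10], and tree-width controls integrality gaps of coalition games in [2]. We know of no earlier work on the stability of König's theorem.

## 1. Preliminaries.

Throughout, $X$ and $Y$ are continua, that is, nonempty compact connected metric spaces, and $f:X\times Y\to\mathbb R$ is continuous. The duality gap is
$$\gamma(f):=\min_Y\max_X f-\max_X\min_Y f .$$
For $A\subseteq X$ and $B\subseteq Y$ we put
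$$F_\lambda(A):=\{y\mid f(x,y)\le\lambda\ \ \forall x\in A\},\qquad G_\lambda(B):=\{x\mid f(x,y)\ge\lambda\ \ \forall y\in B\}.$$
As in [18], $F_\lambda(A,a)$ stands for $F_\lambda(A\cup\{a\})$, and so on. Consider the following conditions on numbers $\alpha,\beta\ge0$.

**A.** *For every $\lambda$ and every finite $A\subseteq X$, the set $F_\lambda(A)$ lies in a connected subset of $F_{\lambda+\alpha}(A)$.*

**B.** *For every $\lambda$ and every finite $B\subseteq Y$, the set $G_\lambda(B)$ lies in a connected subset of $G_{\lambda-\beta}(B)$.*

The intersection of a downward directed family of continua is a continuum. Applying this to the components that contain a given level set, we see that there are least such numbers $\alpha=\alpha(f)$ and $\beta=\beta(f)$, and that the conditions extend to infinite $A$ and $B$. We call $\alpha$ and $\beta$ the *barriers* of $f$ and set
$$\varepsilon=\varepsilon(f):=\alpha(f)+\beta(f).$$
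Thus $\varepsilon=0$ is König's hypothesis, imposed at all levels. Neither barrier exceeds $\max f-\min f$. Passing to the function $(y,x)\mapsto-f(x,y)$ interchanges the two spaces and the two barriers and preserves the gap; we refer to this as symmetry.

Finite sets $X_0\subseteq X$ and $Y_0\subseteq Y$ are *$\eta$-nets* if every $f(x,\cdot)$ is uniformly within $\eta$ of some $f(a,\cdot)$, $a\in X_0$, and likewise in the other variable. They exist for every $\eta>0$. Finally, let
$$v_n:=\max_{x_1,\dots,x_n}\min_y\max_i f(x_i,y),\qquad w_n:=\min_{y_1,\dots,y_n}\max_x\min_j f(x,y_j).$$
Then $\gamma(f)=w_1-v_1$, and $v_n$ increases to $w_1$. Our starting point is the induction step of [12] and [18], with a record kept of the levels.

**Proposition.** *For every $n\ge1$,*
$$v_n\le v_1+(n-1)\varepsilon,\qquad w_n\ge w_1-(n-1)\varepsilon.\tag{1}$$

By symmetry it is enough to show $v_{n+1}\le v_n+\varepsilon$. Let $\lambda:=v_n$ and $\mu>\lambda+\varepsilon$, and suppose that $F_\mu(A,a_1,a_2)=\emptyset$ with $|A|\le n-1$. Put $L:=\{y\mid f(a_1,y)\ge\mu,\ f(a_2,y)\ge\mu\}$. By B, the points $a_1,a_2$ lie in a connected set $S\subseteq G_{\mu-\beta}(L)$. For $x\in S$, the nonempty set $F_\lambda(A,x)$ lies in a connected set $Z\subseteq F_{\lambda+\alpha}(A,x)$. Since $\lambda+\alpha<\mu-\beta$, the set $Z$ misses $L$. So it is covered by the closed sets $F_\mu(a_1)$ and $F_\mu(a_2)$, which have no common point in $Z$. Hence $F_\lambda(A,x)$ meets exactly one of them. The sets
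$$S_i:=\{x\in S\mid F_\lambda(A,x)\cap F_\mu(a_i)\ne\emptyset\},\qquad i=1,2,$$
therefore partition $S$. They are closed in $S$ because $Y$ is compact, and $a_i\in S_i$. This contradicts the connectedness of $S$.

For $\varepsilon=0$ we recover the minimax equality. For $\varepsilon>0$ the bound (1) grows with every point added, and the problem is to decide when this accumulation is real.

## 2. The results.

A *tree-decomposition* of a finite graph is a family of vertex sets, called bags, indexed by the nodes of a tree. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. The *tree-width* is the least $t$ for which there is such a family with bags of at most $t+1$ vertices [3]. For a Peano continuum $T$, that is, a locally connected continuum, let $\tau(T)$ be the supremum of the tree-widths of the finite graphs that embed topologically in $T$. An arc has $\tau=1$, a circle has $\tau=2$, and a polyhedron has $\tau<\infty$ exactly when its dimension is at most one.

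**Theorem 1.** *Let $X$ and $Y$ be Peano continua and $\tau:=\min\{\tau(X),\tau(Y)\}$.*

(a) *If $\tau<\infty$, then $\gamma(f)\le(\tau+2)\,\varepsilon(f)$ for every continuous $f$.*

(b) *If $\tau=\infty$, then for every $\delta>0$ there is a continuous $f:X\times Y\to[0,1]$ with $\varepsilon(f)\le\delta$, $\max_X\min_Yf=0$, and $\min_Y\max_Xf=1$.*

So there is either a linear estimate or none at all. A Lipschitz condition restores stability on cubes.

**Theorem 2.** *Let $X=[0,1]^k$ and $Y=[0,1]^l$, with the maximum norms. Let $\Phi(\delta)$ be the supremum of $\gamma(f)$ over all $f$ that are $1$-Lipschitz in $x$ and in $y$ and satisfy $\varepsilon(f)\le\delta$. As $\delta\to0$, and up to positive factors depending only on $k$ and $l$, the function $\Phi(\delta)$*

(a) *equals $\delta$ if $\min\{k,l\}=1$;*

(b) *equals $\delta\log\log(1/\delta)$ if $\min\{k,l\}=2$;*

(c) *lies between $\delta\log\log(1/\delta)$ and $\delta\log(1/\delta)$ if $\min\{k,l\}\ge3$.*

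The last result places no restriction on the continua. A family of sets *shatters* a finite set if it cuts out all its subsets, and its *VC-dimension* is the largest size of a shattered set. Let $d(f)\ge1$ be the least positive integer, if there is one, that bounds for every $\lambda$ the VC-dimensions of the two families
$$\big(\{y\mid f(x,y)\le\lambda\}\big)_{x\in X},\qquad\big(\{x\mid f(x,y)\le\lambda\}\big)_{y\in Y}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

(a) *If $d(f)$ is finite, then $\gamma(f)\le C\,d(f)\,\varepsilon(f)$.*

(b) *For all $n\ge2$ and $\delta>0$ there are compact connected polyhedra $X,Y$ and a continuous $f$ with*
$$\varepsilon(f)\le1+\delta,\qquad v_n-v_1\ge n-1-\delta,\qquad d(f)\le Cn\log n .$$

Hence the factor $n-1$ in (1) is best possible, and (a) is optimal up to a factor $\log d(f)$. For a polynomial of degree at most $s$ in $k$ variables, the usual count of sign patterns ([15], Section 6.2) gives $d(f)=O(k\log 2s)$, so (a) applies to all polynomial games on continua.

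Section 3 proves Theorem 1(a). Section 4 contains Theorem 1(b) and the lower bounds of Theorem 2. The remaining upper bounds are obtained in Section 5, and Theorem 3(b) in Section 6.

## 3. Trees.

Components of open subsets of a Peano continuum are open and arcwise connected [17]. A finite union of arcs need not be a finite graph, so we begin with a lemma.

**Lemma 1.** *Let $D$ be a finite graph in a Peano continuum $Y$, let $U\subseteq Y$ be open and connected, and let $p,q\in D\cap U$. Then there is a finite graph $D'$ with $D\subseteq D'\subseteq Y$ such that $p$ and $q$ lie in one component of $D'\cap U$.*

We may assume $p\ne q$ and take an arc $J\subseteq U$ from $p$ to $q$. The components of $D\cap U$ are open in $D$ and cover the compact set $J\cap D$. So there is $\rho>0$ such that points of $J\cap D$ at distance less than $\rho$ lie in the same component. The set $J\setminus D$ consists of disjoint open subarcs, only finitely many of which have diameter at least $\rho$. Adding these to $D$ gives a finite graph $D'$, and now the two ends of each of the subarcs lie in one component of $D'\cap U$. Let $z$ be the last point of $J\cap D$ in the component of $p$. If $z\ne q$, then $z$ is the first end of one of the subarcs or a limit of later points of $J\cap D$. Both are impossible, so $z=q$.

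For Theorem 1(a) we may suppose $\tau(Y)=\tau$. Let $X_0$ be an $\eta$-net, and choose $y_{ab}=y_{ba}\in F_{v_2}(a,b)$ for $a,b\in X_0$. By A, the points $y_{ab}$ with fixed $a$ lie in one component $U_a$ of the open set $\{y\mid f(a,y)<v_2+\alpha+\eta\}$. Start from the graph that consists of the points $y_{ab}$ alone, apply Lemma 1 repeatedly, and subdivide. This produces a finite graph $D\subseteq Y$ with connected subgraphs $D_a\subseteq U_a$, any two of which share a vertex.

We now use the easy half of the duality between brambles and tree-width [21]. Take a tree-decomposition of $D$ with bags of at most $\tau+1$ vertices. The bags meeting $D_a$ form a subtree. These subtrees meet pairwise, so they have a common node, whose bag meets every $D_a$. Consequently $w_{\tau+1}\le v_2+\alpha+2\eta$. Letting $\eta\to0$ and using both halves of (1), we get
$$w_1\le w_{\tau+1}+\tau\varepsilon\le v_2+\alpha+\tau\varepsilon\le v_1+(\tau+2)\varepsilon .$$

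This also gives the upper bound in Theorem 2(a). The lower bound there comes from $f=\frac\delta2|x_1-y_1|$, which has $\varepsilon(f)\le\delta$ and $\gamma(f)=\delta/4$.

## 4. Squares and walls.

In the games of this section, a point offers its player a short list of moves in a matrix game, each at a price. Two lists can be merged if all prices are raised by one.

Fix an integer $K\ge2$, put $r:=2^{K+1}$, and let $\Omega$ be a set with $q:=8^r$ elements. Inequalities and minima of vectors are taken coordinatewise. A continuous map $c:T\to[0,K]^\Omega$ is a *price map with tolerance $\delta$* if it has these three properties.

**P1.** *For every $\omega\in\Omega$ there is $t$ with $c_\omega(t)=0$.*

**P2.** *For every $t$, at most $r$ coordinates of $c(t)$ are less than $K$.*

**P3.** *Any two points $t,t'$ lie in a connected set, each point $z$ of which satisfies $c(z)\le c(t)+\delta$ or $c(z)\le c(t')+\delta$.*

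**Lemma 2.** *If $X$ and $Y$ carry price maps $c$ and $e$ with tolerance $\delta$, there is a continuous $f:X\times Y\to[0,K]$ with $\varepsilon(f)\le2\delta$, $\max_X\min_Yf=0$, and $\min_Y\max_Xf=K$. If $c$ and $e$ are $L$-Lipschitz for the maximum norm, then $f$ is $L$-Lipschitz in each variable.*

We need a matrix $(m_{ij})\in\{0,1\}^{\Omega\times\Omega}$ in which any $r$ rows have a common $0$ and any $r$ columns have a common $1$. As in Erdős [5], a random matrix will do: since $4^r\ge3r^2+1$, it fails with probability at most
$$2q^r(1-2^{-r})^q\le2^{3r^2+1}\exp(-4^r)<1 .$$
Let $f$ be the truncation to $[0,K]$ of
$$\max_{i\in\Omega}\min_{j\in\Omega}\big(Km_{ij}+e_j(y)-c_i(x)\big).$$
Given $x$, use P2 to choose $j$ with $m_{ij}=0$ whenever $c_i(x)<K$, and P1 to choose $y$ with $e_j(y)=0$. Then $f(x,y)=0$. Given $y$, choose $i$ with $m_{ij}=1$ whenever $e_j(y)<K$, and then $x$ with $c_i(x)=0$. Then $f(x,y)=K$. Further, $e(z)\le e(y)+\delta$ implies $f(\cdot,z)\le f(\cdot,y)+\delta$, so P3 yields $\alpha(f)\le\delta$. In the same way $\beta(f)\le\delta$. The Lipschitz estimate is immediate.

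The main point is that two dimensions leave enough room for merging lists.

**Lemma 3.** *The square $[0,1]^2$ carries a price map with tolerance $1$ and Lipschitz constant at most $2^{8\cdot4^K}$.*

A *word* is a sequence $\sigma=(S_0,\dots,S_{k-1})$ with $0\le k\le K$, $S_j\subseteq\Omega$, and $|S_j|\le2^j$. It is *full* if $k=K$. Let $p_\omega(\sigma)$ be the least $j$ with $\omega\in S_j$, or $K$ if there is none. The words form a rooted tree, and $p$ does not increase when a word is extended. Extend $p$ affinely to the edges.

Run through the tree in depth-first order, passing each edge twice, at constant speed during the time $[0,1]$. Let $u(s)$ be the value of $p$ at time $s$, and let $I_\sigma$ be the interval from the first to the last visit of $\sigma$. Then $u\le p(\sigma)$ on $I_\sigma$, and $I_{\sigma'}\subseteq I_\sigma$ if $\sigma'$ extends $\sigma$. We define
$$c(s,t):=\min\{u(s),u(t)\}.$$
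The word $(\{\omega\})$ gives P1. Each $u(s)$ is bounded below by $p(\sigma)$, where $\sigma$ is the longer word on the current edge. So fewer than $2^K$ of its coordinates are less than $K$, and P2 follows. The tree has at most $K(q+1)^{2^K}$ edges, so the Lipschitz constant is at most $2K^2(q+1)^{2^K}\le2^{8\cdot4^K}$.

For P3 it suffices to show that every $z=(s,t)$ lies in a connected set on which $c\le c(z)+1$ and which contains a horizontal and a vertical line of the square. Indeed, any two such sets meet.

Move $s$ along the current edge to the longer word, and then within the interval of that word to a full extension. Do the same with $t$. Without exceeding $c(z)$, we reach $I_\sigma\times I_{\sigma'}$ for full words $\sigma=(S_j)$ and $\sigma'=(S'_j)$ with
$$\pi:=\min\{p(\sigma),p(\sigma')\}\le c(z).$$
Put $R_0:=\emptyset$ and $R_j:=S_{j-1}\cup S'_{j-1}$ for $1\le j<K$, so that $R=(R_j)$ is a full word. Let $\sigma|k$ consist of the first $k$ entries of $\sigma$, let
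$$\sigma_k:=(S_0,\dots,S_{k-1},R_k,\dots,R_{K-1}),$$
and define $\sigma'|k$ and $\sigma'_k$ similarly. We claim that for $0\le k<K$,
$$c\le\pi+1\quad\text{on}\quad I_{\sigma|k}\times I_{\sigma'_{k+1}}\quad\text{and on}\quad I_{\sigma_k}\times I_{\sigma'|k}.\tag{2}$$
To check the coordinate $\omega$, let $j:=\pi_\omega$. If $j\ge K-1$, there is nothing to show. If $j<k$, then $\omega\in S_j\cup S'_j$, and both sets occur in place $j$ in either pair of words. If $k\le j\le K-2$, then $\omega\in R_{j+1}$, which occurs in place $j+1$ of $\sigma'_{k+1}$ and of $\sigma_k$. This proves (2).

The first rectangle in (2) contains $I_{\sigma_{k+1}}\times I_{\sigma'_{k+1}}$, the second contains $I_{\sigma_k}\times I_{\sigma'_k}$, and both contain $I_{\sigma_k}\times I_{\sigma'_{k+1}}$. For $k=K-1,\dots,0$ they therefore form a connected chain leading from $I_\sigma\times I_{\sigma'}$ to $I_R\times[0,1]$. Since $p(R)\le\pi+1$, we may add $[0,1]\times I_R$, and Lemma 3 is proved.

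Composing with a projection gives such a price map on every cube of dimension at least two. For small $\delta$, take the largest $K$ with $2^{8\cdot4^K}\le2/\delta$, and multiply the function of Lemma 2 by $\delta/2$. The result is $1$-Lipschitz in each variable, has $\varepsilon\le\delta$, and has gap $\delta K/2$. As $K$ is of order $\log\log(1/\delta)$, this gives the lower bounds in Theorem 2(b) and (c).

For Theorem 1(b), we transfer $c$ to any Peano continuum $T$ with $\tau(T)=\infty$. Tile the square like a brick wall, with bricks so small that each coordinate of $c$ varies by at most $1$ on each brick. The union $W$ of their boundaries is a planar graph of maximum degree three. The restriction of $c$ to $W$ is a price map with tolerance $2$. Indeed, each $c_\omega$ vanishes on a whole line, and in P3 a connected set can be replaced by the boundaries of the bricks that it meets.

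By the excluded grid theorem of Robertson and Seymour [20] (see [3]), every graph of sufficiently large tree-width contains a subdivision of a given planar graph of maximum degree three. So we may regard $W$ as a subset of $T$. Extend $c|_W$ to a continuous map $\tilde c:T\to[0,K]^\Omega$. Let $\rho(t)$ be the infimum of the diameters of the connected sets that contain $t$ and meet $W$. This function vanishes on $W$, and it is continuous by local connectedness. Choose $L$ so large that each coordinate of $\tilde c$ varies by at most $1$ on sets of diameter at most $(K+1)/L$, and put
$$c'_\omega:=\min\{2\tilde c_\omega+L\rho,\ K\}.$$

Clearly $c'$ satisfies P1. If $L\rho(t)\ge K$, all coordinates of $c'(t)$ equal $K$. Then P2 holds at $t$, and $T$ itself serves in P3 for any pair containing $t$. Otherwise $t$ is joined to some $t^*\in W$ by a connected set of diameter at most $\rho(t)+1/L$, and on this set $c'\le c'(t)+3$. Moreover, $c'_\omega(t)<K$ implies $c_\omega(t^*)<K/2+1\le K$, which gives P2. On $W$ the map $c'$ has tolerance $4$, so on $T$ it has tolerance $7$.

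Lemma 2, followed by division by $K$, now gives a function as in Theorem 1(b) with $\varepsilon(f)\le14/K$.

## 5. Mixed strategies.

The players have no mixed strategies at their disposal, but such strategies tell us where to apply (1). Sampling a mixed strategy to obtain a small support is a familiar device [13]. We also use the theorem of Haussler and Welzl ([7]; [15], Section 10.2): given a probability on a finite set and a family of VC-dimension at most $d$, where $d\ge1$, some $O(d)$ points meet all members of mass at least $1/2$.

Let $X_0,Y_0$ be $\eta$-nets and $\lambda\in\mathbb R$. Apply von Neumann's theorem to the indicator of $f>\lambda$ on $X_0\times Y_0$. It gives one of the following:

- a probability on $X_0$ for which all sets $\{x\mid f(x,y)>\lambda\}$, $y\in Y_0$, have mass at least $1/2$;
- a probability on $Y_0$ for which all sets $\{y\mid f(x,y)\le\lambda\}$, $x\in X_0$, have mass at least $1/2$.

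In the first case, suppose that $n$ points meet all these sets. Then $v_n\ge\lambda-\eta$. In the second case, $m$ such points give $w_m\le\lambda+\eta$. By (1),
$$\lambda\le v_1+(n-1)\varepsilon+\eta\qquad\text{or}\qquad\lambda\ge w_1-(m-1)\varepsilon-\eta .$$
If $n$ and $m$ are chosen independently of $\lambda$, then every real $\lambda$ satisfies one of these two inequalities, and so
$$\gamma(f)\le(n+m-2)\varepsilon+2\eta.\tag{3}$$

Complementation preserves the VC-dimension, so we may take $n,m=O(d(f))$. Letting $\eta\to0$ proves Theorem 3(a). Alternatively, independent sampling and a union bound allow $n=\lfloor\log_2|Y_0|\rfloor+1$ and $m=\lfloor\log_2|X_0|\rfloor+1$, whence
$$\gamma(f)\le\varepsilon\log_2(|X_0|\,|Y_0|)+2\eta.\tag{4}$$
In Theorem 2 there are $\delta$-nets with at most $N:=\lceil1/\delta\rceil^{\max\{k,l\}}$ points each, and (4) gives the upper bound in (c).

In the plane we gain a logarithm, because paths must cross. This idea goes back to proofs of topological Helly theorems [14].

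**Lemma 4.** *Let $Y=[0,1]^2$, let $X_0\subseteq X$ be finite, and let $\alpha'>\alpha(f)$. For any $\lambda$ and $y_1,\dots,y_5\in Y$ there is $z\in Y$ such that $f(x,z)\le\lambda+\alpha'$ for every $x\in X_0$ that satisfies at least four of the inequalities $f(x,y_i)\le\lambda$.*

Let $A_{ij}$ be the set of $x\in X_0$ that satisfy the $i$-th and the $j$-th inequality. By A, the points $y_i,y_j$ lie in one component of the open set $\{y\mid f(x,y)<\lambda+\alpha'\ \forall x\in A_{ij}\}$, and we join them by a path in it. The ten paths define a continuous map of the complete graph on five vertices into the plane. By the van Kampen–Flores theorem ([16], Section 5.1), two disjoint edges $ij$ and $i'j'$ have a common image point $z$. Every $x$ in question belongs to $A_{ij}$ or to $A_{i'j'}$, so $z$ is as required.

For Theorem 2(b) we may suppose $l=2$. We use the above $\delta$-nets and $\alpha'=2\delta$. Call a level $\lambda$ *$n$-good* if $F_\lambda(A)\ne\emptyset$ for all $A\subseteq X_0$ with $|A|\le n$. By (1), $v_1+31\delta$ is $32$-good.

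If $\lambda$ is $n$-good, then $\lambda+2\delta$ is $5\lfloor n/4\rfloor$-good. To see this, split $A$ into five parts $A_i$ of size at most $\lfloor n/4\rfloor$, and apply Lemma 4 to points $y_i\in F_\lambda(A\setminus A_i)$. Since $5\lfloor n/4\rfloor\ge9n/8$ for $n\ge32$, we find for $n:=\lceil20\ln N\rceil+1$ an $n$-good level
$$\lambda_0\le v_1+O(\delta\log\log N).$$

Put $\lambda_1:=\lambda_0+\delta$. For any $n$ points of $X_0$, the corresponding sets $F_{\lambda_1}(x)$ have a common point in $Y_0$. It follows that for every probability on $X_0$ there is $y\in Y_0$ for which $\{x\mid f(x,y)>\lambda_1\}$ has mass at most $1/20$. Otherwise $n$ independent samples would have such a common point with probability at most $N(19/20)^n<1$. By von Neumann's theorem, there is a random point $y\in Y_0$ with
$$\mathbb P\big(f(x,y)>\lambda_1\big)\le1/20\qquad\text{for all }x\in X_0 .$$

We amplify this in the manner of Valiant [23]. Apply Lemma 4 to five independent copies of a finitely valued random point. The level rises by $2\delta$, and a failure probability $q$ is replaced by at most $10q^2$, since two of the five copies must fail. After $j$ rounds, the failure probability at the level $\lambda_1+2j\delta$ is at most $2^{-2^j}/10$ for each $x\in X_0$. Once $2^{2^j}\ge N$, some point fails for no $x\in X_0$. Hence
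$$w_1\le\lambda_1+(2j+1)\delta\le v_1+O(\delta\log\log N),$$
which completes the proof of Theorem 2.

## 6. The cost of induction.

We now prove Theorem 3(b). The first player will have $n$ distinguished points, and the second will be granted one more marker for each unit of level. Put $H:=n-1$, take an integer $m\ge2H$, and set
$$\eta:=H/m,\qquad\ell_g:=H-g\eta,\qquad r_g:=(9m)^{-g-1}.$$
Thus $9Hr_{g+1}=\eta r_g$ and $Hr_0\le1/18$.

Let $X_0=\{a_1,\dots,a_n\}$. Given $X_g$, choose a finite $P_g\subseteq X_g$ that can be reached from every point of $X_g$ by a path in $X_g$ of length at most $r_{g+1}$. Form $X_{g+1}$ by joining any two distinct points of $P_g$ by a new arc of length $1$. Let $X:=X_m$, with its path metric. A simple path between points of $X_g$ that leaves $X_g$ contains a whole new arc, and so does every cycle. Hence both have length at least $1$.

For $p\in X$ put $\pi_mp:=p$. Let $\pi_gp$ be $\pi_{g+1}p$ if this point lies in $X_g$, and a nearest end of its arc otherwise. If $k\ge g$, a shortest path of length less than $1/2$ from $\pi_kp$ to a point $x\in X_g$ passes successively through $\pi_{k-1}p,\dots,\pi_gp$. Hence
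$$\operatorname{dist}(x,\pi_gp)\le\operatorname{dist}(x,\pi_kp)\quad\text{if }x\in X_g,\ k\ge g,\ \operatorname{dist}(x,\pi_kp)<\tfrac12.\tag{5}$$
Applying (5) to a point of $X_g$ nearest to $z$, we obtain for $k>g$:
$$\begin{aligned}&\text{if }\operatorname{dist}(z,\pi_kp)\le Hr_k\text{ and }\operatorname{dist}(z,X_g)\le Hr_{g+1},\\&\text{then }\operatorname{dist}(z,\pi_gp)\le3Hr_{g+1}.\end{aligned}\tag{6}$$

Choose a finite set $P\subseteq X$ of markers within distance $\eta r_m$ of every point. Let $Y$ consist of those $y\in[0,H]^P$ that have, for each $j=1,\dots,H$, at most $j$ coordinates less than $j$. This is a compact polyhedron. It is stable under increasing coordinates within $[0,H]$, hence connected. Define
$$h(x):=\max_{0\le g\le m}\Big(\ell_g-\frac{\operatorname{dist}(x,X_g)}{r_{m+1}}\Big),\qquad D_p(x):=\min_{0\le g\le m}\Big(\ell_g+\frac{\operatorname{dist}(x,\pi_gp)}{r_g}\Big),$$
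$$f(x,y):=\min\Big\{h(x),\ \min_{p\in P}\max\{D_p(x),y_p\}\Big\}.$$
Then $f$ is continuous, has values in $[0,H]$, and is nondecreasing in $y$.

*The values.* Every $x$ has a marker $p$ with $D_p(x)\le\eta$. Taking $y_p=0$ and all other coordinates equal to $H$ shows $v_1\le\eta$. On the other hand, $h(a_i)=H$, and by (5) the inequality $D_p(a_i)<H$ forces $a_i=\pi_0p$. As every $y$ has at most $n-1$ coordinates less than $H$, some $a_i$ has $f(a_i,y)=H$. Thus $v_n=H$.

*The barrier $\beta$ is at most $3\eta$.* Let $x,x'\in G_\lambda(B)$ with $B\ne\emptyset$. We may assume $\lambda>3\eta$. Let $g$ be the largest index with $\ell_g\ge\lambda$, so that $g+3<m$. Since $h(x)\ge\lambda$, a path of length at most $Hr_{m+1}$ on which $h\ge\lambda$ leads from $x$ into $X_g$. Continue it in $X_{g+2}$ to a point of $P_{g+2}$, with total length at most $2Hr_{g+3}$. Do the same for $x'$, and join the two end points, if distinct, by their arc in $X_{g+3}$. On the resulting connected set $S$ we have $h\ge\lambda-3\eta$.

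Suppose that $f(z,y)<\lambda-3\eta$ for some $z\in S$ and $y\in B$. Then there are $p$ with $y_p<\lambda$ and $k>g+3$ with $\operatorname{dist}(z,\pi_kp)\le Hr_k$. There are two cases.

- If $\operatorname{dist}(z,X_{g+2})\le Hr_{g+3}$, then $z$ is within $3Hr_{g+3}$ of $x$ or $x'$. By (6), it is also within $3Hr_{g+3}$ of $\pi_{g+2}p$.
- Otherwise $z$ lies on the joining arc, farther than $Hr_{g+3}$ from its ends. By (5), $\pi_{g+3}p$ lies on this arc, so $\pi_{g+2}p$ is one of its ends.

In either case $\pi_{g+2}p$ is within $6Hr_{g+3}$ of one of $x,x'$, say $x$. Then $D_p(x)\le\ell_{g+2}+\eta=\ell_{g+1}<\lambda$, so $f(x,y)<\lambda$, a contradiction. Hence $S\subseteq G_{\lambda-3\eta}(B)$.

*The barrier $\alpha$ is at most $1$.* Let $y,y'\in F_\lambda(A)$. We may assume $0\le\lambda<H-1$, and we discard the points $a\in A$ with $h(a)\le\lambda$, as they impose no condition. Let $g\ge1$ be the least index with $\ell_g\le\lambda$. The remaining points of $A$ lie within $Hr_{m+1}$ of $X_{g-1}$.

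Put $j:=\lfloor\lambda\rfloor+1$, $Q:=\{p\mid y_p\le\lambda\}$, and $Q':=\{p\mid y'_p\le\lambda\}$. Then $|Q|,|Q'|\le j$. By (6), each $a\in A$ is within $R:=3Hr_g$ of a point of $\pi_{g-1}Q$ and of a point of $\pi_{g-1}Q'$.

Call $E\subseteq P$ a *cover* if $|E|\le j+1$ and each $a\in A$ is within $3R$ of $\pi_{g-1}E$. Let $y^E\in Y$ have the coordinate $j$ on $E$ and $H$ elsewhere. Since $3R=\eta r_{g-1}$, a cover satisfies
$$f(a,y^E)\le\max\{\ell_{g-1}+\eta,\ j\}\le\lambda+1\qquad(a\in A).$$
By monotonicity, $F_{\lambda+1}(A)$ contains the segments from $y$ to $y^Q$ and from $y'$ to $y^{Q'}$, as well as the segment between $y^E$ and $y^{E'}$ for any covers $E\subseteq E'$. It remains to link $Q$ to $Q'$ by a sequence of covers in which consecutive members are comparable.

Take a maximal matching between $Q$ and $Q'$ consisting of pairs $(p,p')$ with $\operatorname{dist}(\pi_{g-1}p,\pi_{g-1}p')\le2R$. For each $a\in A$, the two markers found above form such a pair, so at least one of them is matched. Both members of its matched pair then have their images within $3R$ of $a$. Hence any set of at most $j+1$ markers that meets every matched pair is a cover. Now drop the unmatched markers of $Q$, exchange the pairs one at a time, adding before removing, and finally add the unmatched markers of $Q'$. This is the required sequence.

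*The VC-dimensions.* Only levels $0\le\lambda<H$ matter. Again let $g$ be the least index with $\ell_g\le\lambda$. The set $\{D_p\le\lambda\}$ is the union of the closed balls about $\pi_kp$ with radii $(\lambda-\ell_k)r_k$, $k\ge g$. By (6), a point with $h>\lambda$ that lies in a ball with $k\ge g+2$ lies in the ball with $k=g+1$. So every set $\{x\mid f(x,y)\le\lambda\}$ is the union of the fixed set $\{h\le\lambda\}$ and at most $2n$ balls of radius at most $1/18$.

Such balls shatter no three points. Indeed, if three points lie in one of them, then all the balls containing any of these points lie in a ball of radius $1/6$, which is a tree. In a tree, a ball containing the two points farthest from the median of the three also contains the third. The dual family therefore has VC-dimension at most $7$ ([15], Section 10.3). By the Sauer–Shelah lemma ([15], Section 10.2), a shattered set of $t$ points of $X$ satisfies $2^t\le(t+1)^{4n}$, and one of $t$ points of $Y$ satisfies $2^t\le(2nt+1)^7+1$. Thus $d(f)=O(n\log n)$, uniformly in $m$.

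Altogether $\varepsilon(f)\le1+3\eta$ and $v_n-v_1\ge n-1-\eta$. Taking $m$ large completes the proof.

## 7. Remarks on variants.

The instability on two squares needs both barriers to be positive. If $Y$ is the square and $\alpha(f)=0$, then Lemma 4, applied to five points each of which serves all but one member of a finite set, gives $v_{n+1}=v_n$ for $n\ge4$. So $\gamma(f)\le3\beta(f)$ by (1). This is the planar Helly number four [14] at work.

Stronger approximate hypotheses of the usual kinds do not remove the instability. The connected sets in P3 do not depend on a level, so the examples of Section 4 satisfy A and B even when every member of the intersection has its own level. On the square, moreover, the two sets used in the proof of Lemma 3 have a common point. So for any $y_1,y_2$ there is $y$ with
$$f(\cdot,y)\le\min\{f(\cdot,y_1),f(\cdot,y_2)\}+1,$$
and correspondingly in $x$, while the gap is $K$. Thus topological conditions and mean value conditions of the type considered in [18] can hold together, up to one fixed error, without any bound on the gap.

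Two questions remain open. We do not know the order of $\Phi$ in Theorem 2(c), and we do not know whether the logarithm in Theorem 3(b) can be removed.
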